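\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mx}{\max_{1\leq k\leq n}}

\begin{document}
\title{\bf A short proof of some maximal deviation inequalities for negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_k$ be the partial sums of centered, negatively associated random variables. W.~Zhang derived a Fuk--Nagaev type inequality for $\max_{k\leq n}S_k$ from Shao's comparison theorem and a supermartingale inequality. We give a short, self-contained proof that uses neither: the exponential of the sum is capped at level one, and Markov's inequality is applied to the total overflow. The bound obtained is sharper. The truncated variance in Zhang's statement has to be corrected to $\sum_i\E\min\{X_i,y\}^2$, and we show by an example that the uncorrected statement is false. The same method gives Fuk, semi-exponential, Bernstein and Rio type bounds under the corresponding moment conditions.
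\end{abstract}

\section{Introduction}
Following Joag-Dev and Proschan \cite{JP}, random variables $X_1,\dots,X_n$ are called negatively associated (NA) if
\begin{equation}\label{NA}
\operatorname{Cov}\{f(X_i,i\in I),\,g(X_j,j\in J)\}\leq0
\end{equation}
for all disjoint index sets $I,J$ and all coordinatewise nondecreasing $f,g$ for which the covariance exists. Applying a nondecreasing function to each variable preserves this property. Below, $X_1,\dots,X_n$ are always NA and centered, and $S_k=X_1+\dots+X_k$.

Maximal inequalities for such sums go back to Matu{\l}a \cite{Mat} for second moments and to Su et al.\ \cite{Su} for higher moments. Shao \cite{Shao} proved that the mean of a nondecreasing convex function of $\max_kS_k$ can only grow when the summands are made independent, and deduced exponential bounds. L.-X.~Zhang \cite{LXZ} avoided this comparison by symmetrization, at the cost of large constants in the exponent. Kruglov \cite{Kr} gave further inequalities for bounded summands.

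We are concerned with the main inequality of W.~Zhang \cite[Proposition 2.1]{Z}. For $z,v>0$, write Hoeffding's bound \cite{Ho} as
\[
h_n(z,v)=\left\{\Big(\frac{v^2}{z+v^2}\Big)^{z+v^2}\Big(\frac n{n-z}\Big)^{n-z}\right\}^{\frac n{n+v^2}}\qquad(z\leq n),
\]
where $(+\infty)^0=1$, and put $h_n(z,v)=0$ for $z>n$. The function $H_n$ of \cite{Z} is $h_n^\alpha$. The inequality states that, for $x,y>0$ and $0<\alpha<1$,
\begin{equation}\label{Zh}
\PP\Big(\mx S_k>x\Big)\leq\frac1{1-\alpha}\,h_n\Big(\frac{\alpha x}y,\frac{\sqrt{b}}y\Big)^{\alpha}+\PP\Big(\mx X_k>y\Big),
\end{equation}
where $b$ is a truncated variance, assumed finite and positive. Two such variances must be distinguished:
\[
B_n(y)=\sum_{i=1}^n\E[X_i^2I_{\{X_i\leq y\}}],\qquad
\widetilde B_n(y)=\sum_{i=1}^n\E[\min\{X_i,y\}^2].
\]
The statement in \cite{Z} has $b=B_n(y)$, but the proof there works with the variables $\min\{X_i,y\}$, which call for $b=\widetilde B_n(y)$. With $b=B_n(y)$ the inequality is in fact false in general (Remark \ref{counter}). We prove \eqref{Zh} for every $b\geq\alpha^2\widetilde B_n(y)$, in particular for $b=\widetilde B_n(y)$. We also show that one may take $\alpha=1$ if $(1-\alpha)^{-1}$ is replaced by $e$.

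The argument of \cite{Z}, modelled on \cite{Shao}, needs the comparison theorem, a bound on fractional moments of the maximum of a supermartingale, and two lemmas on Laplace transforms from \cite{FGL12}. Here Lemma \ref{lem} replaces the first two. Its proof uses only \eqref{NA} and Markov's inequality, with no independent copies, conditioning or stopping times. One quadratic majorant, of the kind used by Bennett \cite{Be} and Hoeffding \cite{Ho}, replaces the last two.

Several ideas have earlier sources. The recursion in Lemma \ref{lem} is a multiplicative form of Lindley's \cite{Li}, and a related monotone recursion underlies \cite{Mat} and \cite{Shao}. Deriving a maximal inequality from a pathwise one is in the spirit of Acciaio et al.\ \cite{Ac}. The factor $e$ is familiar from the tail comparisons of Kemperman and Pinelis (see \cite{Pi}). Indeed, their test functions $(w-c)^+$, together with Shao's theorem and Ville's inequality, would also give the statement of Lemma \ref{lem}. Our contribution is its direct proof.

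\section{Deviation inequalities}
We begin with a maximal form of Chernoff's bound. This lemma and the proof of Proposition \ref{main} make up the whole proof of the main inequality.

\begin{lemma}\label{lem}
Let $Y_1,\dots,Y_n$ be NA, let $t>0$, and let $m_i$ be finite numbers with $m_i\geq\max\{1,\E e^{tY_i}\}$. Then, for every real $x$,
\begin{equation}\label{key}
\PP\Big(\mx(Y_1+\dots+Y_k)\geq x\Big)\leq e^{1-tx}\,m_1\cdots m_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_0$ be the right side of \eqref{key}. Put $Z_k=e^{tY_k}/m_k$ and
\[
R_k=\min\{1,R_{k-1}Z_k\},\qquad D_k=R_{k-1}Z_k-R_k\geq0,\qquad D=D_1+\dots+D_n.
\]
By induction, $R_{k-1}$ is a bounded, positive, nondecreasing function of $Y_1,\dots,Y_{k-1}$. Hence \eqref{NA} and $\E Z_k\leq1$ give
\[
\E R_k+\E D_k=\E[R_{k-1}Z_k]\leq\E R_{k-1},
\]
and summing over $k$ yields $\E D\leq R_0$.

Since $D_k=0$ unless $R_k=1$, we have $R_{k-1}Z_k=R_k(1+D_k)\leq R_ke^{D_k}$. Iterating,
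\[
R_0Z_1\cdots Z_k\leq R_ke^{D_1+\dots+D_k}\leq e^{D}\qquad(1\leq k\leq n).
\]
If $Y_1+\dots+Y_k\geq x$, the left side is at least $e\,m_{k+1}\cdots m_n\geq e$, so $D\geq1$. Finally, $\PP(D\geq1)\leq\E D\leq R_0$.
\end{proof}

Bounds in the form used in \cite{Z} are recovered from
\begin{equation}\label{alpha}
\min\{1,eu\}\leq(eu)^\alpha\leq(1-\alpha)^{-1}u^\alpha\qquad(u\geq0,\ 0<\alpha<1).
\end{equation}
Thus a term $eu$ in any of the probability bounds below may be replaced by $(1-\alpha)^{-1}u^\alpha$.

\subsection{Fuk--Nagaev type inequalities}
The main inequality needs only a finite truncated variance.

\begin{proposition}\label{main}
Let $x,y,v>0$ and $0<\alpha\leq1$, and assume $\alpha^2\widetilde B_n(y)\leq v^2y^2$. Then
\begin{equation}\label{FN}
\PP\Big(\mx S_k>x\Big)\leq e\,h_n\Big(\frac{\alpha x}y,v\Big)+\PP\Big(\mx X_k>y\Big).
\end{equation}
In particular, if $\alpha<1$, then \eqref{Zh} holds for every positive $b\geq\alpha^2\widetilde B_n(y)$.
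\end{proposition}

\begin{remark}\label{counter}
The choice $b=B_n(y)$ printed in \cite{Z} is therefore valid whenever $\alpha^2\widetilde B_n(y)\leq B_n(y)$. It is not valid in general. For small $\varepsilon>0$, put $\delta=(2\varepsilon+\varepsilon^2)/(1-\varepsilon-\varepsilon^2)$, and let $(X_1,X_2)$ take the values
\[
(2,-\delta),\quad(-\delta,2),\quad(1,1),\quad(-\delta,-\delta)
\]
with probabilities $\varepsilon$, $\varepsilon$, $\varepsilon^2$, $1-2\varepsilon-\varepsilon^2$. Both variables are centered. They are NA, because for nondecreasing $f,g$, normalized by $f(-\delta)=g(-\delta)=0$,
\[
\E[f(X_1)g(X_2)]=\varepsilon^2f(1)g(1)\leq\varepsilon f(2)\cdot\varepsilon g(2)\leq\E f(X_1)\,\E g(X_2).
\]
Take $x=3/2$, $y=1$ and $\alpha=9/10$. Then $\PP(\max_kS_k>x)=2\varepsilon+\varepsilon^2$, $\PP(\max_kX_k>y)=2\varepsilon$ and $B_2(1)=O(\varepsilon^2)$. For fixed $z<2$ we have $h_2(z,v)=O(v^{2z})$ as $v\to0$. So \eqref{Zh} with $b=B_2(1)$ would give $\varepsilon^2=O(\varepsilon^{2\alpha^2x})=O(\varepsilon^{2.43})$, which is false.
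\end{remark}

\begin{proof}[Proof of Proposition \ref{main}]
Put $z=\alpha x/y$ and $Y_i=\alpha\min\{X_i,y\}/y$. The $Y_i$ are NA, with $Y_i\leq1$, $\E Y_i\leq0$ and $\sum_i\E Y_i^2\leq v^2$. On the event $\{\max_kX_k\leq y\}$ their partial sums are $\alpha S_k/y$. It is thus enough to prove
\[
Q:=\PP\Big(\mx(Y_1+\dots+Y_k)>z\Big)\leq e\,h_n(z,v).
\]
If $z\geq n$, then $Q=0$. Let $z<n$, $s=v^2/n$ and $t>0$. The function $(e^w-1-w)/w^2=\int_0^1(1-r)e^{rw}\,dr$ is positive and increasing. Hence, for $u\leq1$,
\begin{equation}\label{quad}
e^{tu}\leq e^{-ts}\{1+t(u+s)+c(u+s)^2\},\qquad c=\frac{e^{t(1+s)}-1-t(1+s)}{(1+s)^2}>0.
\end{equation}
Taking $u=Y_i$ and using $\E Y_i\leq0$, we get
\[
\E e^{tY_i}\leq m_i:=e^{-ts}\{1+ts+cs^2+c\,\E Y_i^2\},
\]
and taking $u=0$ in \eqref{quad} shows that $m_i\geq1$. By the arithmetic--geometric mean inequality,
\[
(m_1\cdots m_n)^{1/n}\leq e^{-ts}\{1+ts+cs(1+s)\}=e^{-ts}\,\frac{1+se^{t(1+s)}}{1+s}.
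\]
Choose $t>0$ so that $e^{t(1+s)}=\frac{z+v^2}{v^2}\cdot\frac n{n-z}$. The last fraction in the display then equals $n/(n-z)$, and Lemma \ref{lem} gives
\[
Q\leq e\cdot e^{-t(z+v^2)}\Big(\frac n{n-z}\Big)^n=e\,h_n(z,v).
\]
This proves \eqref{FN}. Taking $v=\sqrt b/y$ and applying \eqref{alpha} gives \eqref{Zh}.
\end{proof}

We now derive the other propositions of \cite{Z}, keeping their numbering. Two differences are noted in Remarks \ref{remB} and \ref{remR}. Put $B_n=\sum_i\E X_i^2$ and exclude the trivial case $B_n=0$.

\begin{proposition}
Let $p\geq2$. Assume that $B_n$ and $A(p)=\sum_i\sup_{u>0}u^p\,\PP(|X_i|>u)$ are finite. Then, for $x,y>0$ and $0<\alpha\leq1$,
\[
\PP\Big(\mx S_k>x\Big)\leq e\,h_n\Big(\frac{\alpha x}y,\frac{\sqrt{B_n}}y\Big)+\frac{A(p)}{y^p}.
\]
\end{proposition}

\begin{proof}
Use \eqref{FN}, the inequality $\widetilde B_n(y)\leq B_n$, and the union bound.
\end{proof}

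For the next results, let $\varphi(w)=e^w-1-w$, so that $0\leq\varphi(w)\leq\frac12w^2e^{w^+}$. For $t>0$ and $0<y\leq\infty$, Lemma \ref{lem} with $Y_i=\min\{X_i,y\}$ and $m_i=\exp\E\varphi(tY_i)$ gives
\begin{equation}\label{trunc}
\PP\Big(\mx S_k\geq x\Big)\leq e^{1-tx+\Lambda}+\sum_{i=1}^n\PP(X_i>y),\qquad\Lambda=\sum_{i=1}^n\E\varphi(tY_i).
\end{equation}

\begin{proposition}
Let $p\geq2$ and assume $V_n=\sum_i\E|X_i|^p<\infty$. Then, for $x>0$,
\[
\PP\Big(\mx S_k\geq x\Big)\leq(1+e)\Big(1+\frac2p\Big)^p\frac{V_n}{x^p}+e\exp\Big\{-\frac{2p\,x^2}{(p+2)^2e^pB_n}\Big\}.
\]
\end{proposition}

\begin{remark}
This implies \cite[Proposition 2.3]{Z}, by \eqref{alpha} and because $1+e<4\leq(1-\alpha)^{-1}\alpha^{-p}$.
\end{remark}

\begin{proof}
Let $y=px/(p+2)$ and $\theta=V_n/y^p$. We may assume $\theta<1$. Take
\[
t=\min\Big\{\frac{\ln(1/\theta)}y,\ \frac{2y}{pe^pB_n}\Big\}.
\]
As in Fuk and Nagaev \cite{FN}, split according to whether $tY_i\leq p$. Since $e^w/w^p$ increases for $w\geq p$,
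\[
\Lambda\leq\tfrac12e^pt^2B_n+\theta e^{ty}I_{\{ty>p\}}\leq\frac{ty}p+\frac{ty}p=t(x-y).
\]
So the bound in \eqref{trunc} is at most $e^{1-ty}+\theta$. Substituting the value of $t$ finishes the proof.
\end{proof}

\subsection{Semi-exponential bound}
Here the truncation level is chosen as in \cite{FGL17,Z}.

\begin{proposition}
Let $0<p<1$, and assume $\sum_i\E[X_i^2e^{|X_i|^p}]\leq K_n$ for a constant $K_n\geq1$. Then, for $x>0$ and $0<\alpha<1$,
\[
\PP\Big(\mx S_k\geq x\Big)\leq\frac2{1-\alpha}\exp\Big\{-\frac12\min\Big(\frac{\alpha^2x^2}{K_n},\,\alpha^px^p\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
Put $z=\alpha x$ and $t=\min\{z/K_n,z^{p-1}\}$, and define $y$ by $y^{p-1}=t$. Then $y\geq z$ and $1\leq K_n\leq z/t\leq y^{2-p}$, whence $K_n\leq y^2$. By Markov's inequality,
\[
\sum_i\PP(X_i>y)\leq K_ny^{-2}e^{-y^p}\leq e^{-ty}\leq e^{-tz}.
\]
Since $tY_i^+\leq|X_i|^p$, we also have $\Lambda\leq t^2K_n/2\leq tz/2$. By \eqref{trunc} and \eqref{alpha}, the probability is at most
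\[
(1-\alpha)^{-1}e^{-tz+\alpha tz/2}+e^{-tz}\leq2(1-\alpha)^{-1}e^{-tz/2}.\qedhere
\]
\end{proof}

\subsection{Exponential moments of order $p>1$}
The martingale counterpart of the next result is due to Liu and Watbled \cite{LW}.

\begin{proposition}
Let $p>1$, $1/p+1/q=1$ and $a>0$, and assume $K=\sum_i\E e^{a|X_i|^p}<\infty$. Define $\tau$ by $(q\tau)^{1/q}(pa)^{1/p}=1$. Let $\tau_1>\tau$, and define $a_1$ by $(q\tau_1)^{1/q}(pa_1)^{1/p}=1$. There are $t_1,x_1,A,B>0$, depending only on $a,K,p,\tau_1$, such that
\[
\E e^{tS_n}\leq\begin{cases}e^{n\tau_1t^q},&t\geq t_1,\\ e^{nAt^2},&0\leq t\leq t_1,\end{cases}
\]
and
\[
\PP\Big(\mx S_k\geq x\Big)\leq\begin{cases}e\exp\{-a_1x^p/n^{p-1}\},&x\geq nx_1,\\ e\exp\{-Bx^2/n\},&0<x\leq nx_1.\end{cases}
\]
\end{proposition}

\begin{proof}
Young's inequality $tu\leq a|u|^p+\tau t^q$ gives $\E e^{tX_i}\leq Ke^{\tau t^q}\leq e^{\tau_1t^q}$ for $t\geq t_1$, if $t_1$ is large enough. Put $x_1=q\tau_1t_1^{q-1}$ and
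\[
A=\max\Big\{\frac{x_1}{2t_1},\ \frac K2\sup_{u\geq0}u^2e^{t_1u-au^p}\Big\},\qquad B=\frac1{4A}.
\]
For $0\leq t\leq t_1$ we have $\E e^{tX_i}=1+\E\varphi(tX_i)\leq e^{At^2}$. The first claim follows, since \eqref{NA} gives $\E e^{tS_n}\leq\prod_i\E e^{tX_i}$ by induction. For the second, apply Lemma \ref{lem} with $t=(x/(nq\tau_1))^{p-1}\geq t_1$ when $x\geq nx_1$, and with $t=x/(2nA)\leq t_1$ when $x\leq nx_1$.
\end{proof}

\subsection{Bernstein's inequality}
\begin{proposition}
Assume that all moments are finite and that, for some $M>0$, $|\sum_i\E X_i^j|\leq\frac12j!\,M^{j-2}B_n$ for all integers $j\geq2$. Then, for $x>0$,
\begin{align*}
\PP\Big(\mx S_k\geq x\Big)&\leq e\exp\Big\{-\frac{x^2}{B_n(1+\sqrt{1+2Mx/B_n})+Mx}\Big\}\\
&\leq e\exp\Big\{-\frac{x^2}{2(B_n+Mx)}\Big\}.
\end{align*}
\end{proposition}

\begin{remark}\label{remB}
The term $1$ under the square root is missing in \cite{Z}, and it is needed. Without it, independent random signs with $M=1$, $x=u\sqrt n$ and $n\to\infty$ would give the bound $(1-\alpha)^{-1}e^{-\alpha u^2}$ for the standard normal tail. This fails for $\alpha>1/2$ and large $u$.
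\end{remark}

\begin{proof}
Take $y=\infty$ and $0<t<1/M$ in \eqref{trunc}. The hypothesis for even $j$ gives $\E\cosh(tX_i)<\infty$. We may therefore expand in series, obtaining $\Lambda\leq B_nt^2/(2(1-Mt))$. With $\rho=\sqrt{1+2Mx/B_n}$ and $t=(1-1/\rho)/M$,
\[
tx-\Lambda\geq\frac{B_n(\rho-1)^2}{2M^2}=\frac{x^2}{B_n(1+\rho)+Mx}.
\]
The second bound follows from $\rho\leq1+Mx/B_n$.
\end{proof}

\subsection{Rio's inequality}
For $t>0$, let $\ell(t)=t-\ln t-1+t(e^t-1)^{-1}+\ln(1-e^{-t})$, so that $\ell(0+)=0$, and let $\ell^*(x)=\sup_{t>0}(xt-\ell(t))$. In this subsection only, we quote two facts from Rio \cite{Rio}. First, a centered random variable $X$ with values in an interval of length $\Delta>0$ satisfies $\ln\E e^{tX}\leq\ell(\Delta t)$ for $t>0$. Second, $\ell'$ is concave.

\begin{proposition}
Assume that each $X_i$ takes values in an interval of length $\Delta_i>0$. Put $D(n)=\sum_i\Delta_i$ and $M^2(n)=\sum_i\Delta_i^2$. Then, for $t>0$ and $0\leq x\leq D(n)$,
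\begin{align*}
\E e^{tS_n}&\leq\exp\Big\{\frac{D^2(n)}{M^2(n)}\,\ell\Big(\frac{M^2(n)}{D(n)}t\Big)\Big\},\\
\PP\Big(\mx S_k\geq x\Big)&\leq e\exp\Big\{-\frac{D^2(n)}{M^2(n)}\,\ell^*\Big(\frac x{D(n)}\Big)\Big\}.
\end{align*}
\end{proposition}

\begin{remark}\label{remR}
With \eqref{alpha}, this gives the first two inequalities of \cite[Proposition 2.7]{Z}. Some consequences for the maximum are printed there without the factor $(1-\alpha)^{-1}$. The argument in \cite{Z} does not justify dropping it, and we do not claim those forms.
\end{remark}

\begin{proof}
Let $m_i=\E e^{tX_i}\geq1$. By Rio's two facts and Jensen's inequality with weights $\Delta_i/D(n)$,
\[
\sum_i\ln m_i\leq\int_0^t\sum_i\Delta_i\ell'(\Delta_iu)\,du
\leq\frac{D^2(n)}{M^2(n)}\,\ell\Big(\frac{M^2(n)}{D(n)}t\Big).
\]
The first claim follows from $\E e^{tS_n}\leq m_1\cdots m_n$. The second follows from Lemma \ref{lem} on optimizing over $t$.
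\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ac} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.} 23 (2013), 1494--1505.
\bibitem{Be} G. Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.
\bibitem{FGL12} X. Fan, I. Grama, Q. Liu. Hoeffding's inequality for supermartingales. \emph{Stochastic Process. Appl.} 122 (2012), 3545--3559.
\bibitem{FGL17} X. Fan, I. Grama, Q. Liu. Deviation inequalities for martingales with applications. \emph{J. Math. Anal. Appl.} 448 (2017), 538--566.
\bibitem{FN} D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16 (1971), 643--660.
\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
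\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables, with applications. \emph{Ann. Statist.} 11 (1983), 286--295.
\bibitem{Kr} V. M. Kruglov. Complete convergence for maximal sums of negatively associated random variables. \emph{J. Probab. Stat.} (2010), Article 764043.
\bibitem{Li} D. V. Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 277--289.
\bibitem{LW} Q. Liu, F. Watbled. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} 119 (2009), 3101--3132.
\bibitem{Mat} P. Matu{\l}a. A note on the almost sure convergence of sums of negatively dependent random variables. \emph{Statist. Probab. Lett.} 15 (1992), 209--213.
\bibitem{Pi} I. Pinelis. Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Birkh\"auser, 1998, 297--314.
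\bibitem{Rio} E. Rio. On McDiarmid's concentration inequality. \emph{Electron. Commun. Probab.} 18 (2013), no.~44, 1--11.
\bibitem{Shao} Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} 13 (2000), 343--356.
\bibitem{Su} C. Su, L. Zhao, Y. Wang. Moment inequalities and weak convergence for negatively associated sequences. \emph{Sci. China Ser. A} 40 (1997), 172--182.
\bibitem{LXZ} L.-X. Zhang. Maximal inequalities and a law of the iterated logarithm for negatively associated random fields. arXiv:math/0610511 (2006).
\bibitem{Z} W. Zhang. Some deviation inequalities for sums of negatively associated random variables. arXiv:2005.01949 (2020).
\end{thebibliography}
\end{document}
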